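# Minimax optimal pre-computation for Gibbs random fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior distribution of a Gibbs random field is doubly intractable. Boland, Friel and Maire (2018) explore it with a Metropolis chain that recycles graphs simulated offline. Their bound on the resulting total variation error grows exponentially with the size of the graph. We determine the smallest error that pre-computation can guarantee. Let the parameter range over a convex body in $\mathbb R^d$, let $\Lambda$ measure the size of the model, and let $N\ge\log^2\Lambda$ be the total number of simulations, including those used to build the grid. The minimax error is of order $N^{-1/2}$ for $d\le4$, of order $\{\log(\Lambda\wedge N)/N\}^{1/2}$ for $d=5$, and of order $\min\{\Lambda^{(d-5)/4}N^{-1/2},N^{-2/(d-1)}\}$ for $d\ge6$. The constants depend only on $d$ and on the bounds for the prior density. The rate is attained by a pre-computing Metropolis algorithm whose grid follows the level sets of the likelihood.

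## 1 Introduction

Gibbs random fields (GRFs) include the Ising, autologistic and exponential random graph models. Their likelihood contains a normalising constant that cannot be evaluated, which rules out the Metropolis–Hastings algorithm. The exchange algorithm (Murray et al., 2006) and its noisy variants (Alquier et al., 2016) avoid this constant by simulating graphs at every iteration. These simulations dominate the running time.

Pre-computation moves the simulations offline. Following Moores et al. (2015), Boland et al. (2018) store simulated sufficient statistics on a regular grid and estimate every acceptance ratio from them. Their main result bounds the distance between the limiting law of the chain and the posterior. The bound contains a factor that is exponential in the range of the sufficient statistics, and a term that does not vanish on a fixed grid.

Several guarantees have appeared since. Park and Haran (2020) prove convergence for a Gaussian process emulator of the normalising constant. Habeck et al. (2020) obtain an expected total variation error of order $N^{-1/2}$ for importance sampling, with a constant that for GRFs is again exponential in the size of the model. Papaspiliopoulos et al. (2026) prove uniform consistency of an umbrella sampling interpolant. Micaletto (2026) gives upper and lower finite-sample bounds for ratios of normalising constants within a given finite family. Bazahica et al. (2026) study the placement of the grid numerically.

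For $d=1$, Harris and Kolmogorov (2020) estimate all ratios of normalising constants from a number of draws that is nearly linear in the log partition ratio, and show that this is necessary for that task; see also Guo et al. (2026). That number typically grows in proportion to the size of the graph. To our knowledge, no earlier result gives an error bound for the posterior that is uniform in the size of the graph, or a lower bound for the posterior that applies to all grids.

We give both, and they agree up to a constant in every dimension. Only a few level sets of the likelihood matter for the posterior. We show that draws taken near their boundaries determine the likelihood inside them, and we locate these boundaries at a bounded average cost per grid point. No Gaussian approximation is used, so phase transitions are allowed.

Several ingredients are classical. The grid adapts the nearest-point construction of Dudley (1974) and Bronshtein and Ivanov (1975), and the lower bound adapts Dudley's use of disjoint caps. The exponent $2/(d-1)$ is familiar from active learning of twice differentiable boundaries (Castro and Nowak, 2008). We also use shallow cuts (Grötschel et al., 1988), the bridge identity (Bennett, 1976; Meng and Wong, 1996), multiple importance sampling (Veach and Guibas, 1995) and a multilevel allocation of effort (Giles, 2008).

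Section 2 describes the algorithm. Section 3 states the main theorem and compares it with the earlier bound. Section 4 concludes, and the Appendix contains the proofs.

## 2 A pre-computing Metropolis algorithm

### 2.1 Preliminary notation

A GRF on a finite set $\mathcal Y$ gives a configuration $y'$ a probability proportional to $\exp\{\theta\cdot s(y')\}$. Throughout, the parameter space $\Theta\subset\mathbb R^d$ is a convex body, that is, a compact convex set with non-empty interior. Let $y$ be the observation and let $\mu(x)$ be the number of $y'$ with $s(y')-s(y)=x$. Put
$$
Z(\theta)=\sum_x\mu(x)e^{\theta\cdot x},\qquad A=\log Z,\qquad f_\theta(x)=\mu(x)e^{\theta\cdot x}/Z(\theta).
$$
The function $A$ is convex. The likelihood of $y$ is $1/Z$, so a prior density $p$ gives the posterior $\pi\propto p/Z$. A *draw* at $\theta$ is a sample from $f_\theta$.

For $\Lambda\ge2$, let $\mathcal M(\Lambda)$ be the class of GRFs such that
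$$
|(\theta-\theta')\cdot x|\le\Lambda\quad\text{whenever }\theta,\theta'\in\Theta\text{ and }\mu(x)>0 .
$$
The model is always taken in this class. Under an affine change of coordinates $\theta=\theta_0+M\tilde\theta$, we replace $x$ by $M^{\mathsf T}x$ and the weights $\mu$ by $f_{\theta_0}$. This preserves $\Lambda$, the ratio $\sup p/\inf p$ and total variation distances, and it makes $Z(0)=1$.

We write $B$ for the closed unit ball and $\|\cdot\|$ for the total variation distance. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ and, where the prior is involved, on the constant $c_p$ of Section 3.2. In statements indexed by an integer $k$, the symbol $\lesssim$ hides a factor $Ck^C$.

### 2.2 Simulation complexity

A *pre-computing scheme with budget $N$* knows $\Theta$, $p$ and $\Lambda$. It takes at most $N$ draws, at parameters that may be chosen adaptively and at random. From the resulting data $\mathfrak U$ it produces a probability measure on $\Theta$. It has no other access to $\mu$, as in Kong et al. (2003). The conditional law given $\mathfrak U$ of any state of a pre-computing Metropolis chain is an example.

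The optimal error will turn out to be of order
$$
r_d(N,\Lambda)=\begin{cases}N^{-1/2},&d\le4,\\[2pt] \{\log(\Lambda\wedge N)/N\}^{1/2},&d=5,\\[2pt] \min\{\Lambda^{(d-5)/4}N^{-1/2},\ N^{-2/(d-1)}\},&d\ge6.\end{cases}
$$
The corresponding budget for an accuracy $\delta\le1/2$ is
$$
N_\delta=\delta^{-2}\,\Gamma(\Lambda\wedge\delta^{-1}),\qquad \Gamma(R)=\begin{cases}1,&d\le4,\\ \log R,&d=5,\\ R^{(d-5)/2},&d\ge6.\end{cases}
$$

### 2.3 Pre-computation step

In this section $\eta\in(0,1]$ and $\gamma\in(0,1/2]$, and every call to a subroutine uses fresh draws. We first need a substitute for the gradient whose accuracy does not depend on the variance of the statistics.

**Lemma 1.** *From $C\eta^{-1}\log(1/\gamma)$ draws at $z\in\Theta$ one can compute a vector $g$ such that, with probability at least $1-\gamma$,*
$$
A(\theta)\ge A(z)+g\cdot(\theta-z)-\eta\quad\text{for all }\theta. \tag{1}
$$

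A pilot run then finds the location and shape of the posterior. Put $a=20d^2$.

**Lemma 2.** *From $C\log\Lambda\,\log(C\gamma^{-1}\log\Lambda)$ draws one can compute affine coordinates in which $B\subset\Theta$, $A(0)=0$ and, with probability at least $1-\gamma$,*
$$
A\le a\ \text{ on }B,\qquad A(\theta)\ge|\theta|/a-a\ \text{ on }\Theta. \tag{2}
$$

We work in these coordinates from now on. In particular $|x|\le\Lambda$ on the support of $\mu$. The accuracy statements in the rest of Section 2 assume (2); the bounds on the number of draws always hold.

Let $K_t=\{\theta\in\Theta:A(\theta)\le t\}$. Fix an integer $k\ge a$ and put $D=3ak$, so that $B\subset K_k\subset K_{k+2}\subset DB$.

**Lemma 3.** *Let $z\in\Theta$.*

*(i) For $t\in[k,k+1]$ there is a test using $\lesssim e^{3k/2}\eta^{-2}\log(1/\gamma)$ draws which, with probability at least $1-\gamma$, accepts if $A(z)\le t-\eta$ and rejects if $A(z)\ge t$.*

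*(ii) For each integer $n\ge1$ there is an estimator $W\ge0$ using $\lesssim e^{3k/2}n$ draws with $\mathbb EW\le Z(z)$. If $z\in K_{k+1}$, then also $\mathbb EW\ge(1-e^{-n})Z(z)$ and $\mathbb EW^2\le(1+1/n)Z(z)^2$.*

The grid will consist of approximate projections onto $K_k$ of points on a large sphere. For a convex body $P$, define the *lens*
$$
S_P(u,\varepsilon)=\{\theta\in P:\ |\theta-u|^2\le\operatorname{dist}(u,P)^2+\varepsilon^2\}.
$$
A *bracket* is a pair of convex bodies $Q\subset P$. It is *tight at $(u,\varepsilon)$* if $Q$ contains at least half the volume of $S_P(u,\varepsilon)$. A *probe* at $z$ is any operation that replaces $(Q,P)$ by a bracket $(Q',P')$ with $Q\subset Q'\subset P'\subset P$, such that $z\in Q'$ or $z\notin\operatorname{int}P'$.

**Lemma 4.** *The following hold whatever the outcomes of the probes.*

*(i) If $B\subset Q\subset P\subset DB$ and $|u|=2D$, then $CD^C$ suitably placed probes make the bracket tight at $(u,1)$.*

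*(ii) If a bracket is tight at $(u,2\varepsilon)$ and $|u-u'|\le2\varepsilon$, then $C$ suitably placed probes make it tight at $(u',\varepsilon)$.*

Given $\delta\le1/2$, let $R=4^L$ be the smallest power of $4$ with $R\ge\Lambda\wedge\delta^{-1}$. Put $\gamma=\delta$ if $d\le5$ and $\gamma=R\delta/8$ if $d\ge6$. For $0\le\ell\le L$, set
$$
\varepsilon_\ell=2^{-\ell},\qquad\gamma_\ell=\gamma\,2^{-(d+2)(L-\ell)},\qquad\eta_\ell=\frac1{4m(L-\ell+1)^2},
$$
where $m\lesssim1$ bounds both numbers of probes in Lemma 4.

Let $U_\ell$ be a maximal $\varepsilon_\ell$-separated subset of the sphere $\{|u|=2D\}$. Its elements are the *nodes* of level $\ell$, and nodes of different levels are regarded as distinct. The *parent* of a node of level $\ell\ge1$ is a nearest point of $U_{\ell-1}$, which lies within distance $2\varepsilon_\ell$.

> **Algorithm 1. Grid specification, with inputs $(k,\delta)$**
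>
> Visit the nodes level by level. At $u\in U_\ell$:
>
> 1. If $\ell=0$, set $(Q,P,t)=(B,\ \Theta\cap DB,\ k)$. Otherwise copy the final $(Q,P,t)$ of the parent.
> 2. Make $(Q,P)$ tight at $(u,\varepsilon_\ell)$ by Lemma 4. A probe at $z\notin\operatorname{int}P$ does nothing. A probe at $z\in\operatorname{int}P$ is performed as follows.
>    - Run the test of Lemma 3(i) with threshold $t+2\eta_\ell$, and compute $g$ by Lemma 1. Use $\eta=\eta_\ell$ and failure probability $\gamma_\ell/(4m)$ in both.
>    - If the test rejects and $g\cdot(\theta-z)<0$ for all $\theta\in Q$, intersect $P$ with $\{\theta:g\cdot(\theta-z)\le0\}$. Otherwise replace $Q$ by $\operatorname{conv}(Q\cup\{z\})$.
>    - Increase $t$ by $2\eta_\ell$.
> 3. Let $\dot\theta_u$ be the point of $Q$ nearest to $u$.
>
> Return the grid $\{\dot\theta_u\}$ and the set
> $$\hat K_{k,\delta}=\{\theta\in\Theta\cap DB:\ |\theta-u|^2\ge|\dot\theta_u-u|^2-\varepsilon_\ell^2\ \text{ for all }\ell\le L,\ u\in U_\ell\}.$$

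Call a node *good* if no subroutine fails at it or at any of its ancestors. We do not require all nodes to be good, since for $d\ge6$ that would cost a logarithmic factor.

**Proposition 5.** *Algorithm 1 uses $\lesssim e^{3k/2}N_\delta$ draws. Each $u\in U_\ell$ is good with probability at least $1-\gamma_\ell$, and a good node satisfies*
$$
\dot\theta_u\in K_{k+1},\qquad|\dot\theta_u-u|^2\le\operatorname{dist}(u,K_k)^2+\varepsilon_\ell^2. \tag{3}
$$
*Moreover,* $\ \mathbb E\operatorname{vol}(K_k\setminus\hat K_{k,\delta})+\mathbb E\operatorname{vol}(\hat K_{k,\delta}\setminus K_{k+2})\lesssim\delta$.

### 2.4 Estimator of the normalising constant

We estimate the contribution of a statistic $x$ to $Z(\theta)$ from the nodes that lie in direction $x$ as seen from $\theta$. Write $\langle x\rangle=1\vee|x|$ and $\omega_x=x/|x|$, with $\omega_0$ a fixed unit vector. For $|x|\le R$, put
$$
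\ell(x)=L\ \text{ if }d\le5,\qquad\ell(x)=\lceil\log_4\langle x\rangle\rceil\ \text{ if }d\ge6 .
$$
For $\theta\in DB$, let $u^*$ be the point where the ray from $\theta$ in direction $\omega_x$ meets the sphere, and let
$$
I(\theta,x)=\{u\in U_{\ell(x)}:|u-u^*|^2\le4/\langle x\rangle\},\qquad\phi_u(\theta,x)=\frac{\mathbf 1\{u\in I(\theta,x)\}}{|I(\theta,x)|}.
$$
The set $I(\theta,x)$ is non-empty because $\varepsilon_{\ell(x)}^2\le1/\langle x\rangle$. For $|x|>R$, put $\phi_u=0$.

For each $u\in U_\ell$, take
$$
n_\ell=\big\lceil N_\delta\,2^{-(L-\ell)/2}\varepsilon_\ell^{d-1}+\log(1/\gamma_\ell)\big\rceil
$$
draws $X_{u,i}$ at $\dot\theta_u$. Independently, compute $W_u$ by Lemma 3(ii) with $z=\dot\theta_u$ and $n=n_\ell$. Define
$$
\hat Z_{k,\delta}(\theta)=\sum_{\ell=0}^L\sum_{u\in U_\ell}\frac{W_u}{n_\ell}\sum_{i=1}^{n_\ell}\phi_u(\theta,X_{u,i})\,e^{(\theta-\dot\theta_u)\cdot X_{u,i}}. \tag{4}
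$$

**Proposition 6.** *The estimator (4) uses $\lesssim e^{3k/2}N_\delta$ draws and satisfies*
$$
\mathbb E\int_{K_k}|\hat Z_{k,\delta}-Z|\,\mathrm d\theta\lesssim e^k\delta .
$$

It remains to combine the level sets. For $v\ge0$, with $1/0=\infty$, put
$$
\varphi_a(v)=(v^{-1}\wedge e^{a})-(v^{-1}\wedge e^{-a}),\qquad\varphi_k(v)=(v^{-1}\wedge e^{1-k})-(v^{-1}\wedge e^{-k})\quad(k>a).
$$
By (2), $1/Z=\sum_{k\ge a}\varphi_k(Z)$ on $\Theta$. In the next algorithm, $C_1$ is a large constant depending only on $d$.

> **Algorithm 2. Pre-computing Metropolis algorithm, with budget $N$**
>
> *Pre-computing.*
>
> 1. Put $\delta=C_1r_d(N,\Lambda)$. If $\delta>1/2$ or $N<C_1$, set $\hat F=1$ and $h^\star=p$, and skip steps 2–4.
> 2. Choose coordinates by Lemma 2 with $\gamma=1/N$. Let $h^\star$ be the density on $\Theta$ proportional to $e^{-|\theta|/(3a)}$.
> 3. For each $k\ge a$ with $\delta_k:=\delta e^{7(k-a)/8}\le1/2$, compute $\hat K_{k,\delta_k}$ and $\hat Z_{k+2,\delta_k}$, each from its own run of Algorithm 1.
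> 4. Summing over these $k$, set
> $$\tilde F=\sum_k\mathbf 1_{\hat K_{k,\delta_k}}\,\varphi_k(\hat Z_{k+2,\delta_k}),\qquad\hat F(\theta)=\max\{\tilde F(\theta),\ e^{-a}\mathbf 1_B(\theta),\ \delta e^{-|\theta|/(3a)}\}.$$
>
> *MCMC sampling.* From $\theta$, propose $\theta'\sim h(\cdot\,|\,\theta)$ and accept with probability
> $$1\wedge\frac{p(\theta')\hat F(\theta')h(\theta\,|\,\theta')}{p(\theta)\hat F(\theta)h(\theta'\,|\,\theta)} .$$

All acceptance ratios come from the single function $\hat F$. Given $\mathfrak U$, the chain is therefore reversible with respect to $\hat\pi\propto p\hat F$.

## 3 Analysis of the pre-computing Metropolis algorithm

### 3.1 The earlier bound

Boland et al. (2018, Corollary 1 of the arXiv version) take $n$ draws at each point of a grid with spacing $\varepsilon$. They assume (A1) and (A2) below, and uniform ergodicity of the exact chain. To leading order in $n$ and $\varepsilon$, their bound on the limiting total variation error is a multiple of
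$$
e^{2T\psi_1}\sum_jp_j\,e^{(j+2d-1)\varepsilon\psi_1}\Big\{\sqrt{j/n}+2\sqrt{d\psi_1\varepsilon}\Big\}. \tag{5}
$$
Here $T=\sup_\Theta|\theta|$, the statistics lie in $[0,\psi_1]^d$, and $p_j$ is the probability that a proposed move uses a grid path of length $j$. Such a model belongs to $\mathcal M(\Lambda)$ with $\Lambda=2\vee2\sqrt d\,T\psi_1$.

### 3.2 Convergence at the optimal rate

We use the same assumptions on the prior and the proposal.

- **(A1)** $1/c_p\le p(\theta)\le c_p$ on $\Theta$.
- **(A2)** $1/c_h\le h(\theta'\,|\,\theta)\le c_h$ on $\Theta^2$.

**Theorem 7.** *Let $\Theta\subset\mathbb R^d$ be a convex body, assume (A1), and let $\Lambda\ge2$ and $N\ge2\vee\log^2\Lambda$. There are constants $c,C>0$, depending only on $d$ and $c_p$, with the following properties.*

*(i) Algorithm 2 uses at most $N$ draws and, for every model in $\mathcal M(\Lambda)$,*
$$
\mathbb E\|\pi-\hat\pi\|\le C\,r_d(N,\Lambda).
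$$

*(ii) For every pre-computing scheme with budget $N$ and output $\tilde\pi$, there is a model in $\mathcal M(\Lambda)$ for which*
$$
\mathbb E\|\pi-\tilde\pi\|\ge c\,r_d(N,\Lambda).
$$

**Corollary 8.** *In the setting of Theorem 7, let $\bar\pi_i$ be the law of the $i$-th state of Algorithm 2 given $\mathfrak U$, from any starting point. Under (A2),*
$$
\lim_{i\to\infty}\mathbb E\|\pi-\bar\pi_i\|\le C\,r_d(N,\Lambda).
$$
*With the independent proposal $h^\star$, for every $i$,*
$$
\mathbb E\|\pi-\bar\pi_i\|\le C\,r_d(N,\Lambda)+(1-c)^i .
$$
*The same bounds hold for the unconditional law of the $i$-th state.*

Corollary 8 improves on (5) in three ways.

- The exponential factors disappear. For $d\le4$ they are replaced by a constant, and in every dimension $\sup_\Lambda r_d(N,\Lambda)\to0$.
- There is no separate discretisation error, and $N$ counts all draws, whereas $n$ counts the draws at one grid point.
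- Ergodicity is not assumed. With $h^\star$, the mixing time is also independent of the graph.

In return we assume that $\Theta$ is convex, and we use a different grid and estimator.

As an illustration, consider the edge–triangle model on $\nu$ vertices with a fixed convex parameter space. Here $d=2$ and $\Lambda=O(\nu^3)$. Accuracy $\delta$ is reached with $O(\delta^{-2}+\log^2\nu)$ simulated graphs, while the leading factor of (5) is exponential in $\nu^3$. The same budget suffices for the Ising and autologistic models on $\nu$ sites.

### 3.3 A least favourable example

The following heuristic explains the critical dimension; the Appendix makes it rigorous. Put an atom of weight $1$ at the origin. Add about $R^{(d-1)/2}$ evenly spread atoms, each of weight about $e^{-R}$, on the sphere of radius $R$.

Each outer atom affects the posterior only on a cap of the unit ball of height about $1/R$. Together these caps carry posterior mass of order $1/R$. With $N$ draws, a typical weight is learned to relative accuracy no better than $(R^{(d-1)/2}/N)^{1/2}$. The resulting error is $R^{(d-5)/4}N^{-1/2}$.

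Thus small $R$ is hardest when $d\le4$, and large $R$ is hardest when $d\ge6$. When $d=5$ all scales are equally hard, and superposing them produces the logarithm.

## 4 Conclusion

For a fixed number of parameters, Theorem 7 gives the worst-case accuracy of pre-computation up to a constant, jointly in the budget and the size of the model. With at most four parameters, the usual Monte Carlo rate holds uniformly over graphs. With five or more, no choice of grid or estimator achieves that rate uniformly.

Our cost measure counts only simulations. The constants grow quickly with $d$, and we have not optimised or implemented the geometric computations, so Algorithm 2 is a theoretical benchmark. The lower bound concerns the class $\mathcal M(\Lambda)$ and the error given the stored data, which is the error that a long run of the chain exhibits. Particular models may be easier. The optimal dependence on $d$ remains open.

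## Appendix

We use four standard facts. The first two are in Matoušek (2002), and the third follows from Vapnik and Chervonenkis (1971).

- **John's theorem.** Every convex body $P$ satisfies $B\subset P\subset dB$ in suitable affine coordinates.
- **Centrepoints.** For every finite sample in $\mathbb R^d$ there is a point $g$ such that each closed halfspace containing $g$ contains at least a fraction $1/(d+1)$ of the sample.
- **Uniform convergence.** With probability at least $1-\gamma$, an i.i.d. sample of size $C\log(1/\gamma)$ gives the probabilities of all halfspaces to within $1/(2d+2)$.
- **Boundary layers.** A convex body in $DB$, with $D\ge1$, has surface area at most $CD^{d-1}$. The points within distance $t\le1$ of its boundary have volume at most $CD^{d-1}t$.

### A. The subroutines

**Proof of Lemma 1.** Let $\bar X$ be the mean of $n=\lceil\eta^{-1}\log(2d+2)\rceil$ draws at $z$. Let $g$ be a centrepoint of $C\log(1/\gamma)$ independent copies of $\bar X$. With probability at least $1-\gamma$, every closed halfspace containing $g$ has probability at least $1/(2d+2)$ under the law of $\bar X$. For such a $g$ and all $\theta$,
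$$
e^{n\{A(\theta)-A(z)\}}=\mathbb Ee^{n(\theta-z)\cdot\bar X}\ge\frac{e^{n(\theta-z)\cdot g}}{2d+2}.
$$
Taking logarithms gives (1). ∎

**Proof of Lemma 2.** Start from $P=\Theta$ and repeat the following round. Choose coordinates with $B\subset P\subset dB$. Apply Lemma 1 with $\eta=1$ at the $2d$ points $z=\pm e_i/2$, obtaining vectors $g_z$. If all $|g_z|<12$, stop. Otherwise choose $z$ with $|g_z|\ge12$ and intersect $P$ with $\{\theta:g_z\cdot(\theta-z)\le3\}$.

Suppose that (1) holds in every call. Let $\theta_*$ minimise $A$ on $\Theta$, with value $A_*$, and put $\Theta_*=\{\theta\in\Theta:A(\theta)\le A_*+2\}$. By (1), no cut removes a point of $\Theta_*$. Each cut removes the cap $\{\theta\in B:g_z\cdot\theta>3|g_z|/4\}$, and hence a fraction at least $c$ of the volume of $P$.

Since $A\le A_*+\Lambda$ on $\Theta$, convexity gives $\theta_*+(2/\Lambda)(\Theta-\theta_*)\subset\Theta_*$. So the procedure stops within $C\log\Lambda$ rounds. We stop it after that many rounds in any case, and divide the failure probability $\gamma$ equally among the calls.

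At termination $\theta_*\in dB$, so (1) gives $A(z)\le A_*+12d+7$ at the $2d$ points. By convexity this bound holds on $B/(2\sqrt d)$.

If $\theta\in\Theta$ has $A(\theta)=A_*+t$ with $t\ge2$, then $\theta_*+(2/t)(\theta-\theta_*)\in\Theta_*\subset dB$, so $|\theta-\theta_*|\le dt$. Thus $|\theta|\le d\{1+A(\theta)-A_*\}$ on all of $\Theta$.

Multiply the coordinates by $2\sqrt d$ and normalise so that $A(0)=0$. Then $-12d-7\le A_*\le0$, and (2) follows because $a\ge\max\{12d+8,2d^{3/2}\}$. ∎

**Proof of Lemma 3.** Put
$$
\alpha=\mathbb E_{f_z}(1\wedge e^{-z\cdot X}),\qquad\beta=\mathbb E_{f_0}(1\wedge e^{z\cdot X}).
$$
Since $Z(0)=1$, we have the bridge identity $\beta=Z(z)\alpha$. From $2M$ draws we can generate independent variables $S_\alpha\sim\mathrm{Bin}(M,\alpha)$ and $S_\beta\sim\mathrm{Bin}(M,\beta)$.

For real $v$ we have $e^{v/8}\le(1\wedge e^v)^{1/8}+\mathbf 1\{v>0\}e^{v/8}$. Take $v=z\cdot X$ with $X\sim f_0$. By (2) and the Jensen and Cauchy–Schwarz inequalities,
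$$
e^{-a}\le Z(z/8)\le\beta^{1/8}+\{\beta Z(z/4)\}^{1/2}.
$$
If $z\in K_{k+1}$, then $Z(z/4)\le e^{(k+1)/4}$ by convexity, and therefore
$$
\beta\ge\beta_0:=ce^{-k/4},\qquad\alpha\ge ce^{-5k/4}. \tag{6}
$$

(i) Put $\lambda=e^t$ and accept if $(\lambda S_\alpha-S_\beta)/M\ge\beta_0\eta/4$. This statistic has mean $\alpha\{\lambda-Z(z)\}$ and variance at most $(\lambda^2\alpha+\beta)/M$.

If $A(z)\ge t$, the mean is at most $0$. Since $\lambda\alpha\le\beta\le1$, the variance is at most $2\lambda/M$.

If $A(z)\le t-\eta$, then $\lambda\alpha\ge\beta\ge\beta_0$. The mean is at least $\lambda\alpha\eta/2$ and the variance is at most $2\lambda^2\alpha/M$.

In both cases Chebyshev's inequality bounds the error probability by $32\lambda/(M\beta_0^2\eta^2)$. This is at most $1/4$ for $M=\lceil Ce^{3k/2}\eta^{-2}\rceil$. Take the majority of $C\log(1/\gamma)$ repetitions.

(ii) Put $W=(S_\beta/M)\,(M+1)/(S_\alpha+1)$. Direct summation gives
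$$
\mathbb EW=\{1-(1-\alpha)^{M+1}\}Z(z),\qquad\mathbb E\prod_{i=1}^j\frac1{S_\alpha+i}\le\frac1{\{(M+1)\alpha\}^j}.
$$
For $S\ge0$,
$$
\frac1{(S+1)^2}\le\frac1{(S+1)(S+2)}+\frac3{(S+1)(S+2)(S+3)} .
$$
Hence $\mathbb EW^2\le Z(z)^2\{1+1/(M\beta)\}\{1+3/(M\alpha)\}$. By (6), $M=\lceil Ce^{5k/4}n\rceil$ suffices. ∎

### B. The grid

We begin with three properties of lenses.

**Lemma 9.** *For every convex body $P$:*

*(a) $S_P(u,\varepsilon)\subset S_P(u',\varepsilon+|u-u'|)$.*

*(b) $\operatorname{vol}S_P(u,t\varepsilon)\le t^{2d}\operatorname{vol}S_P(u,\varepsilon)$ for $t\ge1$.*

*(c) $\operatorname{vol}S_P(u,\varepsilon)\le C\varepsilon^{d+1}$ if $\operatorname{dist}(u,P)\ge1$.*

*Proof.* Let $v$ be the point of $P$ nearest to $u$. For $\theta\in P$,
$$
E(\theta):=|\theta-u|^2-|v-u|^2=|\theta-v|^2+2(\theta-v)\cdot(v-u),
$$
and both terms on the right are non-negative. In case (c), the lens therefore lies in a ball of radius $\varepsilon$ and in a slab of width $\varepsilon^2/2$, which gives the bound.

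The function $E$ is convex and vanishes at $v$. So the homothety with centre $v$ and ratio $t^{-2}$ maps $S_P(u,t\varepsilon)$ into $S_P(u,\varepsilon)$. This proves (b).

For (a), put $\rho=|u-u'|$. The quantity
$$
|\theta-u'|^2-|v-u'|^2=E(\theta)+2(\theta-v)\cdot(u-u')
$$
differs from $E(\theta)$ by at most $2\rho\sqrt{E(\theta)}$. It is thus at least $-\rho^2$ on $P$ and at most $\varepsilon^2+2\rho\varepsilon$ on $S_P(u,\varepsilon)$. These two bounds differ by $(\varepsilon+\rho)^2$. ∎

**Proof of Lemma 4.** We first show that, for any convex body $H$ and any $\zeta\in(0,1)$, at most $(C/\zeta)^d$ probes produce a bracket $(Q',P')$ with
$$
\operatorname{vol}\{(H\cap P')\setminus Q'\}\le\zeta\operatorname{vol}H. \tag{7}
$$
Choose coordinates with $B\subset H\subset dB$ and probe every point of $H\cap\tau\mathbb Z^d$. Afterwards, each of these points that lies in $\operatorname{int}P'$ lies in $Q'$. A point at distance more than $\tau\sqrt d$ from the complement of $H\cap P'$ then lies in a lattice cube whose vertices are all in $Q'$, so it belongs to $Q'$. The rest of $H\cap P'$ has volume at most $C\tau$. Taking $\tau=c\zeta$ gives (7).

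(i) Take $H=P$ and $\zeta=(3D)^{-3d}/2$. Since $B\subset P'=S_{P'}(u,3D)$, Lemma 9(b) gives
$$
\operatorname{vol}S_{P'}(u,1)\ge(3D)^{-2d}\operatorname{vol}B\ge2\zeta\operatorname{vol}H .
$$
Tightness follows from (7).

(ii) Take $H=S_P(u',5\varepsilon)$ and $\zeta=4^{-4d-1}$, and put $V=Q\cap S_P(u,2\varepsilon)$. By Lemma 9(a), $H\subset S_P(u,7\varepsilon)$. Lemma 9(b) and tightness then give $\operatorname{vol}H\le2\cdot4^{2d}\operatorname{vol}V$.

We also have $V\subset S_P(u',4\varepsilon)$ and $\emptyset\ne V\subset P'\subset P$. Hence
$$
\operatorname{dist}(u',P)^2\le\operatorname{dist}(u',P')^2\le\operatorname{dist}(u',P)^2+16\varepsilon^2 .
$$
It follows that $S_{P'}(u',\varepsilon)\subset H$ and $V\subset S_{P'}(u',4\varepsilon)$. Therefore
$$
\operatorname{vol}S_{P'}(u',\varepsilon)\ge4^{-2d}\operatorname{vol}V\ge2\zeta\operatorname{vol}H,
$$
and (7) gives tightness. ∎

The next two proofs use the following inequality, valid for any four points:
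$$
|\vartheta-u|^2-|\theta-u|^2\ge2(\theta-\vartheta)\cdot(u^*-\theta)-|u-u^*|^2. \tag{8}
$$
The difference between its two sides is $|\theta-\vartheta+u-u^*|^2$.

**Proof of Proposition 5.**

*Cost.* We have $|U_\ell|\lesssim2^{\ell(d-1)}$, and a node of level $\ell$ uses $\lesssim e^{3k/2}(L-\ell+1)^5\log(1/\gamma)$ draws. Moreover,
$$
\sum_\ell|U_\ell|(L-\ell+1)^5\log(1/\gamma)\lesssim R^{\max(d-1,1)/2}\log(1/\gamma)\le CN_\delta. \tag{9}
$$
For the last step, note that $R\delta<4$ and $\Gamma(R)\le C\,\Gamma(\Lambda\wedge\delta^{-1})$. For $d\le4$ the middle term is at most $C\delta^{-3/2}\log(1/\delta)$. For $d=5$ it equals $R^2\log R+R^2\log\{1/(R\delta)\}$. For $d\ge6$ it equals $\delta^{-2}\Gamma(R)\,(R\delta)^2\log\{8/(R\delta)\}$. Each of these is at most $CN_\delta$.

*Good nodes.* A failure occurs at a given node of level $j$ with probability at most $\gamma_j/2$. Summing over $j\le\ell$ gives the bound $\gamma_\ell$. Along any path, $t\le k+\sum_\ell2m\eta_\ell<k+1$.

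We claim that $K_k\subset P$ and $Q\subset K_t$ as long as no failure has occurred on the path. This holds initially. If a test accepts, then $A(z)<t+2\eta_\ell$, so adding $z$ and raising $t$ preserves the claim. If it rejects, then $A(z)>t+\eta_\ell$, and (1) gives $g\cdot(\theta-z)<0$ on $K_t\supset K_k\cup Q$. The cut is then made and retains $K_k$. This proves the claim. By tightness, the final $Q$ meets $S_P(u,\varepsilon_\ell)$, and (3) follows.

*Points wrongly excluded.* By (3), the constraint of a good node excludes no point of $K_k$. Suppose that the first failure on the path to $u\in U_\ell$ occurs at level $j$. This has probability at most $\gamma_j$.

If $j\ge1$, the ancestor $u_0$ of level $j-1$ is good and $|u-u_0|\le4\varepsilon_j$. Let $(Q_0,P_0)$ be its final bracket. Then $Q_0$ meets $S_{P_0}(u_0,2\varepsilon_j)\subset S_{P_0}(u,6\varepsilon_j)$. Since $Q$ only grows along the path and $K_k\subset P_0$,
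$$
|\dot\theta_u-u|^2\le\operatorname{dist}(u,K_k)^2+36\varepsilon_j^2 .
$$
The part of $K_k$ excluded by $u$ thus lies in $S_{K_k}(u,6\varepsilon_j)$, and has volume $\lesssim\varepsilon_j^{d+1}$ by Lemma 9(c). The same volume bound is trivial for $j=0$. Consequently
$$
\mathbb E\operatorname{vol}(K_k\setminus\hat K_{k,\delta})\lesssim\sum_{j\le\ell\le L}2^{\ell(d-1)}\gamma_j2^{-j(d+1)}\le\frac\gamma R\sum_{j\le L}(L-j+1)2^{-(L-j)}\le C\delta .
$$

*Points wrongly included.* Let $\theta\in\Theta\cap DB$ be at distance $b>\varepsilon_\ell^2$ from $K_{k+1}$. There is a unit vector $\omega$ with $(\theta-\vartheta)\cdot\omega\ge b$ for all $\vartheta\in K_{k+1}$. Choose $\rho>0$ so that $u^*=\theta+\rho\omega$ lies on the sphere; then $\rho\ge D\ge1$. Take $u\in U_\ell$ within $\varepsilon_\ell$ of $u^*$. If $u$ is good, (8) gives
$$
|\dot\theta_u-u|^2-|\theta-u|^2\ge2b-\varepsilon_\ell^2>\varepsilon_\ell^2 .
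$$
Hence $\mathbb P(\theta\in\hat K_{k,\delta})\le\gamma_\ell$. Summing over the layers $\varepsilon_\ell^2<b\le\varepsilon_{\ell-1}^2$ and the region $b>1$, the included points with $b>1/R$ have expected volume $\lesssim\sum_\ell\gamma_\ell\varepsilon_\ell^2\le C\gamma/R\le C\delta$.

It remains to consider points with $0<b\le1/R$. If $R\ge\Lambda$, they lie in $K_{k+2}$, because $A$ is $\Lambda$-Lipschitz. Otherwise $R\ge1/\delta$, and their volume is $\lesssim\delta$. ∎

### C. Bias and variance of the estimator

**Proof of Proposition 6.** By (9), $\sum_\ell|U_\ell|n_\ell\lesssim N_\delta$, which gives the cost.

Put $G(\theta)=\sum_x\mu(x)\langle x\rangle e^{\theta\cdot x}$. The divergence theorem, applied to the field $\omega_xe^{\theta\cdot x}$, gives $\int_{K_k}|x|e^{\theta\cdot x}\,\mathrm d\theta\le\int_{\partial K_k}e^{\theta\cdot x}$. Summing over $x$,
$$
\int_{K_k}G\le\int_{K_k}Z+\int_{\partial K_k}Z\lesssim e^k. \tag{10}
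$$

*Bias.* Fix $\theta\in K_k$. Let $\hat Z_u$ be the term of (4) belonging to $u\in U_\ell$, and put $Z_u=\sum_x\mu(x)\phi_u(\theta,x)e^{\theta\cdot x}$. The numbers $Z_u$ are deterministic, and their sum is $\sum_{|x|\le R}\mu(x)e^{\theta\cdot x}$.

Given the run of Algorithm 1, the $\hat Z_u$ are independent and non-negative, with means $Z_u\,\mathbb EW_u/Z(\dot\theta_u)\le Z_u$. For a good node, the mean is at least $(1-\gamma_\ell)Z_u$. For any other node, the conditional mean of $|\hat Z_u-Z_u|$ is at most $2Z_u$, and this case has probability at most $\gamma_\ell$.

The definitions give $\gamma_{\ell(x)}\le\delta\langle x\rangle$. If $\mu(x)>0$ and $|x|>R$, then $R<\Lambda$, so $R\ge1/\delta$ and $1\le\delta\langle x\rangle$. Therefore
$$
\mathbb E|\hat Z_{k,\delta}(\theta)-Z(\theta)|\le3\delta\,G(\theta)+\sqrt{V(\theta)}, \tag{11}
$$
where $V(\theta)$ is any deterministic bound on the conditional variance of the sum over good nodes.

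*Importance weights.* Let $\Delta=\operatorname{dist}(\theta,\partial K_k)$ and let $u\in I(\theta,x)$ be good. The point $\theta'=\theta+\Delta\omega_x$ lies in $K_k$, and $u^*=\theta'+\rho\omega_x$ with $\rho\ge D\ge3$. By (3) and (8),
$$
\frac1{\langle x\rangle}\ge|\dot\theta_u-u|^2-|\theta'-u|^2\ge2\rho\,(\theta'-\dot\theta_u)\cdot\omega_x-\frac4{\langle x\rangle}.
$$
So $(\theta'-\dot\theta_u)\cdot x\le1$, that is,
$$
e^{(\theta-\dot\theta_u)\cdot x}\le e^{1-\Delta|x|}. \tag{12}
$$

*Variance.* For a good node, Lemma 3(ii) gives $\mathbb EW_u^2\le2Z(\dot\theta_u)^2$ and $\operatorname{var}W_u\le2Z(\dot\theta_u)^2/n_\ell$. Let $Y=\phi_u(\theta,X)e^{(\theta-\dot\theta_u)\cdot X}$ with $X\sim f_{\dot\theta_u}$. Using (3) and (12),
$$
\operatorname{var}\hat Z_u=\mathbb EW_u^2\,\frac{\operatorname{var}Y}{n_\ell}+(\mathbb EY)^2\operatorname{var}W_u\le\frac{4Z(\dot\theta_u)^2\,\mathbb EY^2}{n_\ell}\le\frac{4e^{k+2}}{n_\ell}\sum_x\mu(x)\phi_u(\theta,x)^2e^{\theta\cdot x-\Delta|x|}.
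$$

Let $\ell=\ell(x)$. The spherical cap of radius $\langle x\rangle^{-1/2}$ about $u^*$ is covered by the balls of radius $\varepsilon_\ell$ centred in $I(\theta,x)$. Hence $|I(\theta,x)|\ge c\,(\langle x\rangle^{1/2}\varepsilon_\ell)^{-(d-1)}$.

Put $\sigma=0$ for $d\le5$ and $\sigma=1/4$ for $d\ge6$. Then $2^{-(L-\ell)/2}\ge(\langle x\rangle/R)^\sigma$, so
$$
\sum_u\frac{\phi_u(\theta,x)^2}{n_\ell}=\frac1{|I(\theta,x)|\,n_\ell}\le\frac{CR^\sigma\langle x\rangle^{1+q}}{N_\delta},\qquad q:=\max\Big\{0,\frac{d-3}2-\sigma\Big\}.
$$
For $|x|\le R$ we have $\{\langle x\rangle(\Delta+1/R)\}^q\le(\Delta|x|+D+1)^q\lesssim e^{\Delta|x|}$. We may therefore take
$$
V(\theta)\lesssim e^kN_\delta^{-1}R^\sigma(\Delta+1/R)^{-q}\,G(\theta). \tag{13}
$$

*Integration.* The boundary layer bound gives
$$
R^\sigma\int_{K_k}(\Delta+1/R)^{-q}\,\mathrm d\theta\lesssim R^\sigma\Big\{1+\int_0^1(t+1/R)^{-q}\,\mathrm dt\Big\}\le C\,\Gamma(R).
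$$
Indeed, $q\le1/2$ for $d\le4$ and $q=1$ for $d=5$. For $d\ge6$ we have $q>1$ and $\sigma+q-1=(d-5)/2$.

By (10), (13) and the Cauchy–Schwarz inequality,
$$
\int_{K_k}\sqrt V\lesssim e^k\{\Gamma(R)/N_\delta\}^{1/2}\le Ce^k\delta .
$$
Integrating (11) and using (10) again completes the proof. ∎

### D. Convergence of the pre-computing chain

**Proof of Theorem 7(i).** If steps 2–4 are skipped, then $r_d\ge c$ and the claim is trivial. Suppose that they are not skipped.

*Cost.* Since $\log\Lambda\le\sqrt N$, step 2 uses at most $C\sqrt N\log N$ draws. Since $\Gamma$ is non-decreasing, step 3 uses at most
$$
\sum_kCk^Ce^{3k/2}N_{\delta_k}\le N_\delta\sum_{k\ge a}Ck^Ce^{3k/2-7(k-a)/4}\le CN_\delta
$$
draws. Substituting $\delta=C_1r_d$ gives $N_\delta\le N/C_1^2$ in each of the three ranges of $d$. For large $C_1$, each of the two steps therefore uses at most $N/2$ draws.

*Error.* Condition on a pilot run for which (2) holds. The function $\varphi_k$ takes values in $[0,Ce^{-k}]$, is $Ce^{-2k}$-Lipschitz, and vanishes on $[e^k,\infty)$. Write $\hat K=\hat K_{k,\delta_k}$ and $\hat Z=\hat Z_{k+2,\delta_k}$. Then
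$$
\int_\Theta|\mathbf 1_{\hat K}\varphi_k(\hat Z)-\varphi_k(Z)|\le Ce^{-k}\{\operatorname{vol}(K_k\setminus\hat K)+\operatorname{vol}(\hat K\setminus K_{k+2})\}+Ce^{-2k}\int_{K_{k+2}}|\hat Z-Z| .
$$
By Propositions 5 and 6, the expectation of the right side is $\lesssim e^{-k}\delta_k$. An omitted index has $\delta_k>1/2$, and contributes $\int\varphi_k(Z)\le Ce^{-k}\operatorname{vol}K_k\lesssim e^{-k}\delta_k$. Summing over $k$ gives $\mathbb E\int|\tilde F-1/Z|\le C\delta$.

Because $e^{-a}\mathbf 1_B\le1/Z$, passing from $\tilde F$ to $\hat F$ adds at most $\delta\int e^{-|\theta|/(3a)}\,\mathrm d\theta\le C\delta$. Finally,
$$
\|\pi-\hat\pi\|\le\frac{\int p\,|\hat F-1/Z|}{\int p/Z}\le\frac{c_p^2e^a}{\operatorname{vol}B}\int_\Theta|\hat F-1/Z| .
$$
A failed pilot run adds at most $1/N\le Cr_d$ to the expected error. ∎

**Proof of Corollary 8.** Given $\mathfrak U$, the density of an accepted move is
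$$
\min\Big\{h(\theta'\,|\,\theta),\ h(\theta\,|\,\theta')\frac{\hat\pi(\theta')}{\hat\pi(\theta)}\Big\}\ge\kappa\,\hat\pi(\theta'),\qquad\kappa=\inf_{\vartheta,\vartheta'}\frac{h(\vartheta'\,|\,\vartheta)}{\hat\pi(\vartheta')}.
$$
This minorisation gives $\|\bar\pi_i-\hat\pi\|\le(1-\kappa)^i$.

Since $\hat K_{k,\delta_k}\subset3akB$, step 4 always yields $e^{-a}\mathbf 1_B\le\hat F\le Ce^{-|\theta|/(3a)}$. Thus $\hat\pi\le Ch^\star$, and this also holds when step 4 is skipped. It follows that $\kappa>0$ under (A2), and that $\kappa\ge c$ for the proposal $h^\star$.

Both bounds now follow from Theorem 7(i), with dominated convergence for the first. The statement about the unconditional law follows from the convexity of the norm. ∎

### E. The lower bound

**Proof of Theorem 7(ii).** Choose coordinates with $B\subset\Theta\subset dB$. Then $p\ge c$, and any finite support that contains $0$ and lies in $(\Lambda/2d)B$ satisfies the constraint defining $\mathcal M(\Lambda)$.

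We may use arbitrary positive weights $\mu(x)$. After multiplication by a large constant, they can be rounded to integers with arbitrarily small relative error. This changes $\pi$, and each $f_\theta$ uniformly in $\theta$, by an arbitrarily small amount.

*Step 1: two general inequalities.* Suppose that two models satisfy $Z,Z'\ge1$ on $\Theta$ and $Z,Z'\le C$ on $B$. With $M=\int p/Z\le1$ and $M'=\int p/Z'$,
$$
\pi-\pi'=\frac p{MZZ'}\Big(Z'-\frac M{M'}Z\Big).
$$
Hence
$$
\|\pi-\pi'\|\ge c\inf_{\rho\in\mathbb R}\int_B|Z'-\rho Z|. \tag{14}
$$

Next suppose that two models differ only at one atom $x$, whose weights are in the ratio $(1+\xi)/(1-\xi)$ with $0<\xi\le1/2$. Write the ratio of the second weight to the first as $e^t$, so that $|t|\le3\xi$. For every $\theta$,
$$
\mathrm{KL}(f_\theta,f'_\theta)=\log\{1+f_\theta(x)(e^t-1)\}-tf_\theta(x)\le f_\theta(x)(e^t-1-t)\le9\xi^2f_\theta(x).
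$$
Let $\mathbb P$ and $\mathbb P'$ be the laws of $\mathfrak U$ under the two models, and let $T_x$ be the number of draws equal to $x$. The chain rule, which applies to adaptive schemes, gives
$$
\mathrm{KL}(\mathbb P,\mathbb P')\le9\xi^2\,\mathbb ET_x. \tag{15}
$$

*Step 2: the rate $N^{-1/2}$.* Take $Z_\pm(\theta)=1+(1\pm\xi)e^{\theta_1/d}$ with $\xi=1/(3\sqrt N)$. For every $\rho$, the function $Z_+-\rho Z_-$ is a combination of $1$ and $e^{\theta_1/d}$ in which some coefficient has modulus at least $\xi$. These two functions are linearly independent on $B$, so (14) gives $\|\pi_+-\pi_-\|\ge c\xi$.

By (15) and Pinsker's inequality, $\|\mathbb P_+-\mathbb P_-\|\le2^{-1/2}$. The expected error is therefore at least $cN^{-1/2}$ under one of the two models. This settles $d\le4$.

*Step 3: a family of models for $d\ge5$.* Let $b>4$ be a large constant depending only on $d$. Put
$$
\bar R=\min\{\Lambda/(2d),N^{1/4}\}\ \text{ if }d=5,\qquad\bar R=\min\{\Lambda/(2d),N^{2/(d-1)}\}\ \text{ if }d\ge6 .
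$$
If $\bar R<b$, then $r_d\le CN^{-1/2}$ and Step 2 suffices. Otherwise define scales $R_1,\dots,R_J$ as follows. For $d=5$, take $J=\lfloor\log_b\bar R\rfloor$ and $R_j=b^j$. For $d\ge6$, take $J=1$ and $R_1=\bar R$.

In both cases $JR_j^{(d-1)/2}\le N$, and
$$
r_*:=\{JR_j^{(d-5)/2}/N\}^{1/2}
$$
does not depend on $j$ and is at least $c\,r_d$. Put $\xi_j=c_0\{JR_j^{(d-1)/2}/N\}^{1/2}$, where $c_0\le1/2$ will be chosen last.

Let $\Omega_j$ be a maximal $bR_j^{-1/2}$-separated subset of the unit sphere. Consider indices $v=(j,\omega)$ with $\omega\in\Omega_j$, and put $\psi_v(\theta)=e^{-R_j(1-\theta\cdot\omega)}$. For signs $\tau=(\tau_v)$, define
$$
Z_\tau=1+\frac1J\sum_v(1+\xi_j\tau_v)\,\psi_v .
$$
This model has atoms at $0$ and at the points $R_j\omega$.

We have the identity $1-\theta\cdot\omega=\frac12|\theta-\omega|^2+\frac12(1-|\theta|^2)$. A Gaussian sum over a $1$-separated subset of $\mathbb R^d$ is bounded, so for $\theta\in B$,
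$$
\sum_{\omega\in\Omega_j}\psi_{(j,\omega)}(\theta)\le Ce^{-R_j(1-|\theta|)/2}, \tag{16}
$$
with $C$ independent of $b$. In particular, (14) applies to any two of these models.

*Step 4: the posteriors are separated.* In this step the constants do not depend on $b$, and $o(1)$ refers to $b\to\infty$. For $v=(j,\omega)$, let
$$
E_v=\{\theta:\ |\theta|\le1-1/R_j,\ \ \theta\cdot\omega\ge1-2/R_j\}.
$$
This cap has volume at least $cR_j^{-(d+1)/2}$. On it, $\psi_v\ge e^{-2}$, $|\theta-\omega|\le2R_j^{-1/2}$ and $1/R_j\le1-|\theta|\le2/R_j$. The last two properties show that the caps are pairwise disjoint.

Let $\theta\in E_v$. Every other direction $\omega'\in\Omega_j$ has $R_j^{1/2}|\theta-\omega'|\ge b-2$. Other scales occur only when $d=5$, where $\xi_i/\xi_j=b^{i-j}$. Using (16) for those scales,
$$
\sum_{(i,\omega')\ne v}\frac{\xi_i}{\xi_j}\,\psi_{(i,\omega')}(\theta)\le Ce^{-(b-2)^2/4}+C\sum_{n\in\mathbb Z\setminus\{0\}}b^ne^{-b^n/2}=o(1).
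$$
For large $b$, we conclude that $|Z_\tau-Z_{\tau'}|\ge e^{-2}\xi_j/J$ on $E_v$ whenever $\tau_v\ne\tau'_v$.

Put $w_v=\xi_jJ^{-1}R_j^{-(d+1)/2}$ and $S=\sum_vw_v\mathbf 1\{\tau_v\ne\tau'_v\}$. We have shown that $\int_B|Z_\tau-Z_{\tau'}|\ge cS$. On $B/2$ we have $\psi_v\le e^{-R_j/2}$, and $R_j\ge b$, so $\int_{B/2}|Z_\tau-Z_{\tau'}|\le o(1)S$. For every $\rho$ it follows that
$$
\int_B|Z_{\tau'}-\rho Z_\tau|\ge\max\{cS-C|\rho-1|,\ c|\rho-1|-o(1)S\}.
$$
Fix $b$ so large that the right side is at least a constant multiple of $S$. By (14),
$$
\|\pi_\tau-\pi_{\tau'}\|\ge c\sum_vw_v\mathbf 1\{\tau_v\ne\tau'_v\}. \tag{17}
$$

*Step 5: Assouad's argument* (see Tsybakov, 2009). Let $\hat\tau$ minimise $\|\tilde\pi-\pi_\tau\|$ over $\tau$, so that $\|\tilde\pi-\pi_\tau\|\ge\frac12\|\pi_{\hat\tau}-\pi_\tau\|$. Let $\tau^v$ denote $\tau$ with the sign at $v$ reversed. Averaging (17) over all sign vectors gives
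$$
\max_\tau\mathbb E_\tau\|\tilde\pi-\pi_\tau\|\ge c\,\operatorname*{avg}_\tau\sum_vw_v\big(1-\|\mathbb P_\tau-\mathbb P_{\tau^v}\|\big). \tag{18}
$$
Now that $b$ is fixed, $|\Omega_j|$ is of order $R_j^{(d-1)/2}$. Hence
$$
\sum_vw_v\ge c\sum_j\frac{\xi_j}{JR_j}=c\,c_0r_*,\qquad N\sum_vw_v^2\xi_j^2\le\frac{Cc_0^4}N\sum_jR_j^{(d-5)/2}=Cc_0^4r_*^2 .
$$
The counts $T_x$ sum to at most $N$. By (15), Pinsker's inequality and the Cauchy–Schwarz inequality,
$$
\sum_vw_v\|\mathbb P_\tau-\mathbb P_{\tau^v}\|\le3\sum_vw_v\xi_j(\mathbb E_\tau T_{R_j\omega})^{1/2}\le3\Big(N\sum_vw_v^2\xi_j^2\Big)^{1/2}\le Cc_0^2r_* .
$$
The constants here do not depend on $c_0$. For a small enough $c_0$, the right side of (18) is therefore at least a constant multiple of $r_*$, and hence of $r_d(N,\Lambda)$. ∎
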